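# Joint Low-Rank Factorizations Without Full Column Rank: A Sharp Generic Identifiability Threshold in Explicit Parameter Ranges

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider complex matrices $\mathbf X^{(n)}=[\mathbf A\odot\mathbf B,\ \mathbf M^{(n)}]\mathbf C^{(n)T}$ of size $IJ\times K_n$, with $R$ shared rank-one components and $Q_n$ unstructured unshared components. The identifiability theorem of Sørensen and Sidiropoulos for this model requires every $\mathbf C^{(n)}$ to have full column rank. We remove this requirement for generic factors. Put $d_n=\min(R,K_n-Q_n)$ and $c_n=IJ-R-Q_n$, both assumed positive. For $3\le I\le J$ and $R\le2\lfloor I/2\rfloor\lfloor J/2\rfloor$, and under explicit conditions on the $d_n$, the shared factor is unique if $\sum_n d_nc_n>R(I+J-2)$. There are finitely many solutions at equality and infinitely many below it. The conditions hold, for instance, if $240\le I\le J\le2I$, $60\le R\le I^2/70$ and every $d_n\ge3\lceil R/\lfloor I/2\rfloor\rceil$, whereas full column rank means $d_n=R$. The proof counts pairs of solutions and does not provide an efficient algorithm.**

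***Index Terms*—Coupled decompositions, canonical polyadic decomposition (CPD), shared and unshared components, generic identifiability, rank-deficient factors.**

## I. Introduction

Data sets that are analysed together often have some rank-one components in common, while each also contains components of its own. Sørensen and Sidiropoulos [1] modelled this by two matrices $\mathbf X^{(n)}=[\mathbf A\odot\mathbf B,\ \mathbf M^{(n)}]\mathbf C^{(n)T}$, where $\odot$ is the Khatri–Rao product. The shared factor $\mathbf A\odot\mathbf B$ has $R$ columns, and the unstructured factor $\mathbf M^{(n)}$ has $Q_n$ columns. Their main result [1, Theorem 3] guarantees uniqueness of $\mathbf A$ and $\mathbf B$ under two hypotheses: both $\mathbf C^{(n)}$ have full column rank, and a linearized system of rank-one equations has a kernel of minimal dimension. Multi-set and subspace intersection formulations appear in [2], [3]. Coupled matrix–tensor models are treated in [4], and models whose unshared parts have a CPD structure in [5].

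Under the first hypothesis, the task is to find the rank-one matrices in the intersection of the ranges of the $\mathbf X^{(n)}$. Generic uniqueness for that task is classical (Theorem 1 below). Linearization was proved to succeed generically for subspaces of dimension up to $(I-1)(J-1)/4$ in [6], and up to $(I-1)(J-2)/2$ in [7]. This approach needs at least $R+Q_n$ columns in $\mathbf X^{(n)}$. With one column fewer, generically no column of $\mathbf A\odot\mathbf B$ lies in the range of $\mathbf X^{(n)}$.

For one matrix without unshared components, the case of few columns is the generic uniqueness problem for the CPD [8]–[10]. We know of no earlier sharp condition that allows both unstructured unshared components and rank-deficient $\mathbf C^{(n)}$.

Section II formulates this problem for any number of matrices. Section III proves that, for generic complex factors and in explicit parameter ranges, a single count locates the identifiability threshold exactly (Theorem 2). All the ranges require $R\le IJ/2$. For $240\le I\le J\le2I$ and $60\le R\le I^2/70$, the required number of columns beyond $Q_n$ falls from $R$ to $3\lceil R/\lfloor I/2\rfloor\rceil$ (Corollary 1). We begin with the one identifiability result that is used without proof.

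### A. Rank-one matrices in a subspace

Throughout, $3\le I\le J$ and $m=I+J-2$. We identify $\mathbb C^{IJ}$ with the space of $I\times J$ matrices. The rank-one matrices, taken up to scaling, form the Segre variety $\Sigma$, which has dimension $m$. A property holds *generically* if it holds on a nonempty Zariski open set of parameters.

**Theorem 1** ([11, Theorem 4.6.14]; see [6], [7] for this formulation)**:** If $R\le\ell\le(I-1)(J-1)$, then the span of $R$ generic rank-one matrices and $\ell-R$ generic matrices contains, up to scaling, no further rank-one matrix.

## II. Joint low-rank factorizations without full column rank

Consider

$$\mathbf X^{(n)}=[\mathbf A\odot\mathbf B,\ \mathbf M^{(n)}]\,\mathbf C^{(n)T}\in\mathbb C^{IJ\times K_n},\qquad 1\le n\le N,\tag{1}$$

where $\mathbf A\in\mathbb C^{I\times R}$, $\mathbf B\in\mathbb C^{J\times R}$, $\mathbf M^{(n)}\in\mathbb C^{IJ\times Q_n}$ and $\mathbf C^{(n)}\in\mathbb C^{K_n\times(R+Q_n)}$. In the notation of [1], $N=2$, $R=R_1$ and $Q_n=R_{2,n}$. Define

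$$d_n=\min(R,K_n-Q_n),\qquad c_n=IJ-R-Q_n,\qquad \Delta=\sum_{n=1}^N d_nc_n-Rm.\tag{2}$$

A matrix with $d_n\le0$ or $c_n\le0$ can be fitted with any shared factor of full column rank, so we assume $d_n,c_n\ge1$. A generic $\mathbf C^{(n)}$ has full column rank exactly when $d_n=R$.

A *solution* is a pair $(\hat{\mathbf A},\hat{\mathbf B})$ that occurs in a factorization (1) of the same data with the same $R$ and $Q_n$. Solutions are counted up to column scaling and a common column permutation.

Let $U_n=\operatorname{range}(\mathbf X^{(n)})$, which generically has dimension $Q_n+d_n$. A pair is a solution exactly when each $U_n$ has dimension at most $Q_n$ modulo $\operatorname{range}(\hat{\mathbf A}\odot\hat{\mathbf B})$. If $\hat{\mathbf A}\odot\hat{\mathbf B}$ has dependent columns, replacing the redundant ones gives infinitely many solutions with independent columns. It therefore suffices to count solutions with independent columns.

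These are the linearly independent tuples $x=(x_1,\dots,x_R)\in\Sigma^R$ whose span $S$ satisfies

$$\dim(U_n\cap S)\ge d_n,\qquad1\le n\le N.\tag{3}$$

For fixed $S$, the subspaces $U_n$ that satisfy (3) form an irreducible Schubert variety of dimension

$$\omega_n=d_n(R-d_n)+Q_n(c_n+R-d_n).\tag{4}$$

Its codimension in the Grassmannian is $d_nc_n$.

Write $U=(U_1,\dots,U_N)$. The pairs $(x,U)$ satisfying (3) form an irreducible variety $\mathcal I$ of dimension $Rm+\sum_n\omega_n$. Every such pair arises from (1), so generic factors give a generic point of $\mathcal I$. The dimension of the space of all $U$ is $\dim\mathcal I+\Delta$. By the fiber dimension theorem, **there are generically infinitely many solutions when $\Delta<0$.** It remains to study $\Delta\ge0$.

## III. Identifiability conditions for the shared components

Put

$$I'=\lfloor I/2\rfloor,\qquad J'=\lfloor J/2\rfloor,\qquad s=\lceil R/I'\rceil,\qquad\tau=s+\lceil R/J'\rceil\le2s.\tag{5}$$

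Throughout this section $R\le2I'J'$. Since $I,J\ge3$, this implies $R\le(I-1)(J-1)$.

Section III-A shows that a second solution must have many degrees of freedom relative to the first. Sections III-B to III-D bound this number from above, and Section III-E compares the bounds.

Degrees of freedom are measured by transcendence degree. Each tuple, subspace or matrix $z$ below is a complex point of a variety defined over $\mathbb Q$. Let $\mathbb Q(z)$ be its field of definition, let $h(z)$ be the transcendence degree of that field, and put $h(z\mid w)=h(z,w)-h(w)$. Like entropy, $h$ obeys the chain rule and cannot increase under further conditioning. If $z$ lies on a variety defined over $\mathbb Q(w)$, then $h(z\mid w)$ is at most the dimension of that variety.

### A. Exploiting the range constraints

Call $(x,U)\in\mathcal I$ a *generic point* if $h(x,U)=\dim\mathcal I$. Uniqueness and finiteness are constructible conditions over $\mathbb Q$, so it suffices to establish them at such a point. A *rival* of $x$ is a tuple $y$, not a permutation of $x$, for which $(y,U)$ is also a generic point of $\mathcal I$. There are two cases.

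- If $h(x\mid U)>0$, take the locus of $x$ over the algebraic closure of $\mathbb Q(U)$. A point $y$ of this locus that is generic over $\mathbb Q(x,U)$ is a rival with $h(y\mid x,U)>0$.
- If $h(x\mid U)=0$, then $h(U)=\dim\mathcal I$. Every $(y,U)\in\mathcal I$ is then a generic point and has $h(y\mid U)=0$. There are finitely many solutions, and every solution other than $x$ is a rival.

Consequently, the solution is unique if there is no rival, and the number of solutions is finite if every rival satisfies $h(y\mid x,U)=0$.

Fix a rival $y$, with span $S'$. Since $h(x)=h(y)=Rm$, we have $h(y\mid x)=h(x\mid y)$. Put

$$W=S+S',\qquad P=S\cap S',\qquad\dim W=R+k,\qquad\dim P=R-k.$$

Theorem 1 gives $k\ge1$. By genericity, $D_n=U_n\cap S$ has dimension $d_n$ and satisfies $h(D_n\mid x)=d_n(R-d_n)$. The same holds for $D_n'=U_n\cap S'$ relative to $y$. Define

$$E_n=U_n\cap P=D_n\cap D_n',\qquad e_n=\dim E_n,\qquad f_n=d_n-e_n,\qquad u_n=k-f_n.$$

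These numbers are symmetric in $x$ and $y$. Since $P$ has codimension $k$ in $S$, we have $f_n\le k$. Since $e_n\le R-k$, we have $u_n\le R-d_n$.

Given $S$ and $S'$, the space $U_n$ is specified by choosing first $E_n\subseteq P$, then $D_n$ and $D_n'$, and finally $U_n/(D_n+D_n')$. Hence

$$h(U_n\mid x,y)\le e_n(R-k-e_n)+2f_n(R-d_n)+(Q_n-f_n)(c_n+R-d_n).$$

By (4), the right side equals $\omega_n-e_nu_n-f_nc_n$. Moreover, $h(U\mid x)=\sum_n\omega_n$, and the chain rule gives

$$h(y\mid x)-h(y\mid x,U)=h(U\mid x)-h(U\mid x,y).$$

This proves the lower bound.

**Lemma 1:** Every rival satisfies $k\ge1$, $0\le u_n\le R-d_n$ and

$$h(y\mid x)\ \ge\ h(y\mid x,U)+\sum_{n=1}^N(e_nu_n+f_nc_n).\tag{6}$$

For the upper bounds we fix one index $n$ and drop it from $d_n,e_n,f_n,u_n,D_n,E_n$. The aim is to prove

$$h(y\mid x)\le eu+\frac{fRm}{d},\quad\text{with strict inequality if }f=0.\tag{7}$$

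If $e=0$, then (7) is the trivial bound $h(y\mid x)\le Rm$. We may therefore assume $e\ge1$ when proving it. From $u\le R-d$ and $e+f=d$ we also obtain

$$eu+\frac{fRm}{d}\ \ge\ fm+u\Big(e+\frac{fm}{d}\Big)\ \ge\ fm+u\min(d,m).\tag{8}$$

### B. Exploiting the rank-one structure

The next step is a tangent space argument in the manner of Terracini's lemma. Write $x_r=\mathbf a_r\otimes\mathbf b_r$ and

$$T_r=\mathbf a_r\otimes\mathbb C^J+\mathbb C^I\otimes\mathbf b_r,$$

so that $T_r/\langle x_r\rangle$ has dimension $m$. The basis $x_1,\dots,x_R$ identifies $S$ with $\mathbb C^R$. For any subspaces $E\subseteq S\subseteq W$, define

$$\mathcal K(E,W)=\Big\{(t_r)\in\bigoplus_{r=1}^R T_r/\langle x_r\rangle\ :\ \sum_r p_rt_r\in W\ \text{ for all }\mathbf p\in E\Big\}.$$

Return to the rival pair, and scale all $x_r$ and $y_i$ to have first entry one. In characteristic zero, the derivations $\partial:\mathbb Q(x,y)\to\mathbb C$ that vanish on $\mathbb Q(y)$ form a vector space of dimension $h(x\mid y)$. Each satisfies $\partial x_r\in T_r$. Since $\partial x_r$ has first entry zero, $\partial$ is determined by the classes of the $\partial x_r$ in $T_r/\langle x_r\rangle$.

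A basis of $P$ is given by relations $\sum_rp_rx_r=\sum_iq_iy_i$ with coefficients in $\mathbb Q(x,y)$. Differentiating such a relation yields

$$\sum_rp_r\,\partial x_r=\sum_i(\partial q_i)y_i-\sum_r(\partial p_r)x_r\in W.$$

If $\partial$ also vanishes on $\mathbb Q(W)$, then expanding $x_r$ in a basis of $W$ defined over $\mathbb Q(W)$ shows that $\partial x_r\in W$. We obtain two bounds.

**Lemma 2:** Every rival satisfies

$$h(x\mid y)\le\dim\mathcal K(P,W)\le\dim\mathcal K(E,W)$$

and

$$h(x\mid y,W)\le\lambda_x:=\sum_r\big(\dim(T_r\cap W)-1\big).$$

The same statements hold with $x$ and $y$ exchanged.

### C. Exploiting the rank deficiency

We now prove (7) under the condition

$$\frac dR+\frac\tau d+\frac{2\tau d}{Rm}\le1.\tag{9}$$

The spaces $E$ and $W$ depend on $x$ in an unknown way. We therefore bound $\dim\mathcal K(E,W)$ simultaneously for all $E\subseteq D$ of dimension $e$ and all $W\supseteq S$ of dimension $R+k$.

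These pairs $(E,W)$ form a projective variety, and kernel dimension is upper semicontinuous. Among the pairs $(x,D)$ with $x$ independent, those that violate a given uniform bound thus form a closed set defined over $\mathbb Q$. It is enough to verify the bound for one pair $(x,D)$.

*1) A configuration with coordinate tangent spaces:* We specialize $x$ to blocks, a technique used for generic tensor rank in [12], [13]. Write

$$\mathbb C^I=\mathcal A_0\oplus\mathcal A_1\oplus\dots\oplus\mathcal A_{I'},\qquad\mathbb C^J=\mathcal B_0\oplus\mathcal B_1\oplus\dots\oplus\mathcal B_{J'},$$

where the summands with positive index have dimension two. Then $\mathcal A_0$ and $\mathcal B_0$ have dimension at most one.

Assign each $r$ to a block $(i(r),j(r))$ with positive indices. We require at most two indices per block, at most $\lceil R/I'\rceil$ per block row, and at most $\lceil R/J'\rceil$ per block column. The constant fractional load $R/(I'J')$ meets these capacities, so the integral flow theorem provides such an assignment.

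In every block with $i,j\ge1$, choose two matrices $\mathbf a\otimes\mathbf b$ and $\mathbf a'\otimes\mathbf b'$ in $\mathcal A_i\otimes\mathcal B_j$. Take all vectors chosen in the same $\mathcal A_i$ or $\mathcal B_j$ to be pairwise nonproportional. Let the $x_r$ be distinct chosen matrices in their assigned blocks. They are linearly independent. Put

$$V_{ij}=(\mathcal A_i\otimes\mathcal B_j)/\langle\mathbf a\otimes\mathbf b,\ \mathbf a'\otimes\mathbf b'\rangle.$$

With further nonproportional vectors $\mathbf a_i^*\in\mathcal A_i$ and $\mathbf b_j^*\in\mathcal B_j$, put

$$V_{i0}=(\mathcal A_i/\langle\mathbf a_i^*\rangle)\otimes\mathcal B_0,\qquad V_{0j}=\mathcal A_0\otimes(\mathcal B_j/\langle\mathbf b_j^*\rangle),\qquad V_{00}=0.$$

The quotient map $\pi:\mathbb C^{IJ}\to\bigoplus V_{ij}$ annihilates $S$.

The space $T_r$ is the direct sum of its block components. The only rank-one matrices in $\langle\mathbf a\otimes\mathbf b,\mathbf a'\otimes\mathbf b'\rangle$ are multiples of the two generators. Hence $\mathbf a_r\otimes\mathcal B_j$ maps isomorphically onto $V_{i(r)j}$ for $j\ne j(r)$, the case $j=0$ being immediate. Likewise, $\mathcal A_i\otimes\mathbf b_r$ maps isomorphically onto $V_{ij(r)}$ for $i\ne i(r)$. In its own block, $T_r$ contains $\mathbf a\otimes\mathbf b'$ and $\mathbf a'\otimes\mathbf b$, which give a basis of the quotient.

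Choose bases of the $V_{ij}$, and index the resulting coordinates by $\alpha$. For a coordinate $\alpha$ of $V_{ij}$, let

$$G_\alpha=\{r:\ i(r)=i\ \text{ or }\ j(r)=j\}.$$

We have shown that $\pi$ maps $T_r/\langle x_r\rangle$ isomorphically onto the coordinate subspace indexed by $\{\alpha:r\in G_\alpha\}$. Each $r$ lies in exactly $m$ of the sets $G_\alpha$, and $|G_\alpha|\le\tau$. Coordinates with empty $G_\alpha$ are discarded.

Let $\rho_\alpha$ be the dimension of the projection of $E\subseteq\mathbb C^R$ onto the entries in $G_\alpha$. Then $\rho_\alpha\le\mu:=\min(e,\tau)$. Consider the linear map $\Phi$ that sends $(t_r)$ to the homomorphism $\mathbf p\mapsto\sum_rp_r\pi(t_r)$ on $E$. It splits over the coordinates $\alpha$ into maps with domain of dimension $|G_\alpha|$ and rank $\rho_\alpha$.

The space $\pi(W)$ has dimension at most $k$, so it projects injectively onto some set of at most $k$ coordinates. Every element of $\Phi(\mathcal K(E,W))$ is determined by its components at these coordinates. Therefore

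$$\dim\mathcal K(E,W)\le\sum_\alpha(|G_\alpha|-\rho_\alpha)+k\mu.\tag{10}$$

*2) Subspaces of a generic subspace:* Choose $D\subseteq\mathbb C^R$ with $h(D)=d(R-d)$. We show that no subspace of $D$ can lose much rank on the sets $G_\alpha$. This is an inequality of subspace design type, as used in coding theory [15], [16]. Overlaps between the sets are handled by Shearer's argument [14].

For any $E\subseteq D$ of dimension $e$, we have $h(D\mid E)\le f(R-d)$. Hence $h(E)\ge e(R-d)$. Let the rows of $\boldsymbol\Gamma=[\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_R]$ be a basis of $E$, chosen with $h(\boldsymbol\Gamma\mid E)=e^2$. Then $h(\boldsymbol\Gamma)\ge e(R-f)$.

The submatrix $\boldsymbol\Gamma_\alpha$ with columns in $G_\alpha$ has rank $\rho_\alpha$. The chain rule and the dimension of a determinantal variety give

$$\sum_{r\in G_\alpha}h(\boldsymbol\gamma_r\mid\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_{r-1})\le h(\boldsymbol\Gamma_\alpha)\le e|G_\alpha|-(|G_\alpha|-\rho_\alpha)(e-\rho_\alpha).$$

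The left sides sum to $m\,h(\boldsymbol\Gamma)$, and $\sum_\alpha|G_\alpha|=Rm$. Thus

$$\sum_\alpha(|G_\alpha|-\rho_\alpha)(e-\rho_\alpha)\le mef.\tag{11}$$

*3) Combination of the two estimates:* Put $\theta_\alpha=1-\rho_\alpha/|G_\alpha|$, and let $\bar\theta$ be their average with weights $|G_\alpha|/(Rm)$. Then (10) reads

$$\dim\mathcal K(E,W)\le Rm\bar\theta+k\mu.$$

The function $\psi(\theta)=\theta\,(e-\tau(1-\theta))$ is convex, and $\rho_\alpha\le\tau(1-\theta_\alpha)$. By (11) and Jensen's inequality,

$$\psi(\bar\theta)\le ef/R.\tag{12}$$

With $\kappa=Rm/d$, condition (9) says that $1-\tau/d-2\tau/\kappa\ge d/R$. In particular, $\tau<d$ and $\tau<\kappa$.

If $f=0$, then $e=d>\tau$, and (12) forces $\bar\theta=0$. Hence $\dim\mathcal K(E,W)\le k\tau<kd=eu$.

If $f\ge1$, put $\theta^*=(f/d)(1-\mu/\kappa)>0$. Since $\mu\le e$, we have $1-\theta^*\le e/d+e/\kappa$. Since $\mu\le\tau$, it follows that

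$$\psi(\theta^*)\ge\frac{ef}{d}\Big(1-\frac\tau\kappa\Big)\Big(1-\frac\tau d-\frac\tau\kappa\Big)\ge\frac{ef}{R}>0.$$

Convexity, $\psi(0)=0$ and (12) now give $\bar\theta\le\theta^*$. Consequently,

$$\dim\mathcal K(E,W)\le f\kappa-f\mu+k\mu=f\kappa+u\mu\le f\kappa+eu.$$

Both bounds are uniform in $E$ and $W$, so they pass to the generic pair $(x,D)$. Lemma 2 turns them into the following statement.

**Lemma 3:** If $d$ satisfies (9), then (7) holds for every rival.

### D. Exploiting the genericity of both solutions

Condition (9) fails when $d$ is close to $R$. For that range we use a different principle: $W$ can meet the spaces $T_r$ substantially only if several of the $y_i$ have few degrees of freedom given $x$. Assume

$$8s\le I,\tag{13}$$

and put $\nu=I/2-2s$.

*1) Nearly free components:* Select components of $y$ one at a time, for as long as some unselected $y_i$ satisfies

$$h(y_i\mid x,\ \text{components selected earlier})\ge m-\nu.$$

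Let $Z$ be the final set of selected indices, and put $\sigma_y=k-|Z|$. Define $\sigma_x$ in the same way with $x$ and $y$ exchanged.

Let $G\subseteq\{1,\dots,R\}$ with $|G|\le I'$, and put $V_G=\sum_{r\in G}T_r$. We claim that the vectors $x_r$, $r\notin G$, and $y_i$, $i\in Z$, are linearly independent modulo $V_G$.

Choose bases of $\mathbb C^I$ and $\mathbb C^J$ in which the $x_r$, $r\in G$, are diagonal matrix units. Then $V_G$ is spanned by the cells in the corresponding rows and columns. List the vectors of the claim with the $x_r$ first and the $y_i$ in their order of selection. Suppose that one of them, $z$, lies in the sum $L$ of $V_G$ and the span of its predecessors. Then $\dim(L/V_G)<2R$.

Let a general one-parameter group of row and column scalings act on $L$. It preserves $\Sigma$ and $V_G$, and the limit of $L$ is a coordinate subspace $L_0\supseteq V_G$ of the same dimension. By semicontinuity,

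$$\dim(\Sigma\cap\mathbb P L)\le\dim(\Sigma\cap\mathbb P L_0).$$

Suppose that $\mathbf a\otimes\mathbf b\in L_0$, where $\mathbf a$ and $\mathbf b$ have $p$ and $q$ nonzero entries outside the positions belonging to $G$. Then $pq<2R$. Put $I_G=I-|G|$ and $J_G=J-|G|$, so that $J_G\ge I_G\ge I/2$. The rank-one matrices with such a pair of supports have codimension in $\Sigma$ at least

$$(I_G-p)+(J_G-q)\ \ge\ \frac{I_GJ_G-pq}{J_G}\ >\ I_G-\frac{2R}{J_G}\ \ge\ \nu.$$

Thus $z$ has fewer than $m-\nu$ degrees of freedom given its predecessors and the $x_r$, $r\in G$. This contradicts either the genericity of $x$ or the selection rule, and the claim follows.

In particular, $\sigma_y\ge0$ and $\dim(W\cap V_G)\le|G|+\sigma_y$. Let $W_G$ be the subspace of $W\cap V_G$ on which the $|G|$ diagonal entries belonging to $G$ vanish. Since $W$ contains those matrix units,

$$\dim W_G\le\sigma_y.\tag{14}$$

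For $r\in G$, identify $T_r/\langle x_r\rangle$ with the span of the $m$ off-diagonal cells in the row and column of $x_r$. Put a basis of $W_G$ in echelon form. Then $\dim(T_r\cap W)-1$ is at most the number of pivots among these $m$ cells. Each cell belongs to at most two indices $r\in G$, so the indices in $G$ contribute at most $2\sigma_y$ to $\lambda_x$. Partitioning $\{1,\dots,R\}$ into $s$ such sets gives

$$\lambda_x\le2s\sigma_y,\qquad\text{and likewise}\qquad\lambda_y\le2s\sigma_x.\tag{15}$$

*2) A bound that does not involve $d$:* Exchanging $x$ and $y$ if necessary, assume $\sigma:=\sigma_y\ge\sigma_x$. This exchange does not affect (7).

The space $W$ is spanned by $S$, the selected components of $y$, and $\sigma$ further components. Each of the latter has fewer than $m-\nu$ degrees of freedom given $x$ and the selected ones. Hence $h(W\mid x)\le km-\nu\sigma$. Lemma 2 and (15) yield

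$$h(y\mid x)=h(W\mid x)+h(y\mid x,W)\le km-(I/2-4s)\,\sigma\le km.\tag{16}$$

If $d>m$, then (16) and (8) imply (7). The inequality is strict for $f=0$, because then $eu=kd>km$. If $d=R$, then $u=0$ and $f=k\ge1$, so (16) again implies (7).

**Lemma 4:** If $8s\le I$, then every rival satisfies $h(y\mid x)\le km$. If in addition $d>m$ or $d=R$, then (7) holds.

*3) Small rank deficiency:* Finally, assume

$$J\le2I,\qquad30s\le I,\qquad60s\le R,\qquad d\ge3s.\tag{17}$$

By Lemmas 3 and 4, only the case in which $d\le m$ and (9) fails remains. In that case,

$$R-d<\frac{\tau R}{d}+2\tau\le6s+\frac{2s}{d}(R-d).$$

Since $d\ge3s$, this gives $R-d<18s$, and so $d>42s$. Substituting these two bounds on the right gives

$$u\le R-d<7s,\qquad d>53s.\tag{18}$$

If $u=0$, then (16) suffices. Suppose that $u\ge1$.

The generic space $D$ meets a coordinate subspace of $\mathbb C^R$ of dimension $w$ in dimension $\max(0,w+d-R)$. Since $e\ge1$, the support of $E$, and hence that of $P$, has at least $R-f=(R-k)+u$ elements.

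Choose a set $F$ of $R-k$ coordinates onto which $P$ projects isomorphically. Let $\mathbf p^{(r)}$, $r\in F$, be the basis of $P$ that restricts to the unit vectors on $F$. Choose a set $Y$ of $u$ further coordinates in the support of $P$. For each of them, choose a basis vector that is nonzero there.

Let $G$ consist of $Y$ and the indices of the chosen basis vectors. Then $|G|\le2u\le I'$. A general combination $\mathbf p$ of the chosen vectors is nonzero at every index of $G$ and vanishes on $F\setminus G$.

We bound $\dim\mathcal K(P,W)$ in three steps.

- Setting $t_r=0$ for the $f$ indices outside $F\cup Y$ lowers the dimension by at most $fm$.
- The remaining elements satisfy $\sum_{r\in G}p_rt_r\in W_G$ in the cell coordinates above. Exactly $|G|(|G|-1)$ cells belong to two indices of $G$, so the map $(t_r)_{r\in G}\mapsto\sum p_rt_r$ has a kernel of that dimension. By (14), the possible tuples $(t_r)_{r\in G}$ form a space of dimension at most $4u^2+\sigma$.
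- If these $t_r$ also vanish, the vectors $\mathbf p^{(r)}$ force $t_r\in W$ for all $r\in F$. This leaves at most $\lambda_x\le2s\sigma$ dimensions.

Lemma 2 therefore gives

$$h(y\mid x)\le fm+4u^2+3s\sigma.\tag{19}$$

If $(I/2-4s)\sigma\ge um$, then (16) gives $h(y\mid x)\le fm$. Otherwise, $m<3I$ and $I/2-4s\ge11I/30$ imply $\sigma<90u/11$. By (18) and (19),

$$h(y\mid x)<fm+\Big(28+\frac{270}{11}\Big)su<fm+53su<fm+ud.$$

In both cases $h(y\mid x)<fm+ud$. Since $d\le m$, inequality (8) completes the proof of the last lemma.

**Lemma 5:** If (17) is satisfied, then (7) holds for every rival.

### E. Combination of the lower and upper bounds

Let $\Delta\ge0$, and suppose that (7) holds for every $n$. Given a rival, choose the index $n_*$ that minimizes $f_n/d_n$, and let $\varphi$ be the minimum. Then

$$\sum_nf_nc_n\ge\varphi\sum_nd_nc_n=\varphi(Rm+\Delta).$$

Compare (6) with (7) at $n_*$. The term $e_{n_*}u_{n_*}$ cancels, and the other terms $e_nu_n$ are nonnegative. What remains is

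$$h(y\mid x,U)+\varphi\Delta\le0,\quad\text{with strict inequality if }\varphi=0.$$

Thus $\varphi>0$, $\Delta=0$ and $h(y\mid x,U)=0$.

The same conclusion about $\Delta$ and $h(y\mid x,U)$ holds without any condition on the $d_n$ if $8s\le I$ and all $c_n\le R$. Indeed, $u_n\le R-d_n$ gives

$$e_nu_n+f_nc_n-\frac kRd_nc_n=e_nu_n+\frac{c_n}{R}\big(f_n(R-d_n)-u_nd_n\big)\ge e_nu_n\Big(1-\frac{c_n}R\Big)\ge0.$$

Together with (6) and Lemma 4, this yields $h(y\mid x,U)+k\Delta/R\le0$, where $k\ge1$.

In either situation there is no rival when $\Delta>0$, and every rival has $h(y\mid x,U)=0$ when $\Delta=0$. By Section III-A, and by Section II for $\Delta<0$, the main result is proved.

**Theorem 2:** Consider (1) with generic complex factors, $3\le I\le J$, $R\le2\lfloor I/2\rfloor\lfloor J/2\rfloor$ and $d_n,c_n\ge1$. With $s$ and $\tau$ as in (5), call $d\in\{1,\dots,R\}$ *admissible* if at least one of the following holds:

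- (a) $d/R+\tau/d+2\tau d/(Rm)\le1$;
- (b) $8s\le I$ and $d\ge\min(R,\ I+J-1)$;
- (c) $J\le2I$, $30s\le I$, $60s\le R$ and $d\ge3s$.

Assume either that every $d_n$ is admissible, or that $8s\le I$ and every $c_n\le R$. Then

$$\begin{cases}\mathbf A\text{ and }\mathbf B\text{ are unique}&\text{if }\ \sum_nd_nc_n>R(I+J-2),\\[2pt] \text{there are finitely many solutions}&\text{if }\ \sum_nd_nc_n=R(I+J-2),\\[2pt] \text{there are infinitely many solutions}&\text{if }\ \sum_nd_nc_n<R(I+J-2).\end{cases}\tag{20}$$

Columns and whole matrices may always be discarded. Hence, for the same range of $I$, $J$ and $R$ and arbitrary $d_n$, uniqueness holds whenever $\sum_nd_n'c_n>Rm$ for some $d_n'\le d_n$ that are admissible or zero.

For large formats, condition (c) takes a simple form. Let $I\ge240$ and $60\le R\le I^2/70$. Then

$$s<\frac{2I^2}{70(I-1)}+1<\frac I{30}.$$

Moreover, either $s=1\le R/60$, or $R>I'\ge120$ and $s<2R/I'\le R/60$.

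**Corollary 1:** Let $240\le I\le J\le2I$ and $60\le R\le I^2/70$. If $R+Q_n<IJ$ and $K_n\ge Q_n+3\lceil R/\lfloor I/2\rfloor\rceil$ for all $n$, then (20) holds for generic complex factors.

For fixed $N$, the order $\lceil R/I\rceil$ of this column requirement cannot be lowered for all matrices at once. Indeed, $c_n<IJ$ and $m\ge J$ show that $\Delta\ge0$ forces $\sum_nd_n>R/I$.

We now compare Theorem 2 with [1, Theorem 3], which needs $d_1=d_2=R$. Put $\ell=\dim(U_1\cap U_2)$, which generically equals $\max(R,IJ-c_1-c_2)$. The symmetric solutions of the common subspace equations in [1] form a space of dimension $\binom{\ell+1}2$, on which the four families of rank-one equations coincide. The kernel condition of [1] therefore requires

$$\binom{\ell+1}2-R\le\binom I2\binom J2,$$

as in [7, Theorem 2.7]. For $d_1=d_2=R$, uniqueness up to the larger bound $\ell\le(I-1)(J-1)$ already follows from Theorem 1. The new content of Theorem 2 is the case in which some $d_n<R$.

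Table I illustrates this for $I=J=64$ and $R=256$, where $s=8$, $\tau=16$ and $m=126$. Condition (a) covers $18\le d\le126$, and condition (b) covers $127\le d\le256$. In each column of the table, increasing the last entry by one gives $\Delta=0$, and increasing it further gives infinitely many solutions.

| $d=K_n-Q$ | 18 | 32 | 64 | 128 | 256 |
|---|---|---|---|---|---|
| [1, Theorem 3] | – | – | – | – | at most 3217 |
| Theorem 1 | – | – | – | – | 3776 |
| Theorem 2 | 2943 | 3335 | 3587 | 3713 | 3776 |

**TABLE I.** Largest $Q=Q_1=Q_2$ for which uniqueness is guaranteed when $N=2$, $I=J=64$ and $R=256$. A dash means that the result does not apply.

For $d\le128$ in this example, $D_1\cap D_2=\{0\}$ generically. The shared factor is then unique although the common subspace $U_1\cap U_2$ contains no nonzero vector of its range.

## IV. Conclusion

Full column rank of the matrices $\mathbf C^{(n)}$ is not needed for generic identifiability of the shared components. In the ranges of Theorem 2, the $n$th matrix contributes $d_nc_n$ constraints, and uniqueness holds as soon as their total exceeds the number $R(I+J-2)$ of shared parameters. At equality we have proved only finiteness. Unlike [1, Theorem 3], the result gives neither a test for a particular data set nor an eigenvalue algorithm. These questions, and the threshold outside the stated ranges, are not settled here.
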